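# On the memory needed for a strict-feedback form of semilinear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear heterodirectional hyperbolic systems whose boundary matrix has full row rank are known to admit a strict-feedback form. The paper determines how far this extends to semilinear systems with distinct velocities and Lipschitz in-domain coupling. Trajectories are continuous, and transformations are time-invariant but need only be defined near the origin and continuous at it. A block strict-feedback form always exists if the transformation may use the state history over an interval of length $d^*$. This length is the spread of the travel times of the reflected components if the boundary matrix is square, and the largest of these times otherwise. For all such velocities and boundary matrices, an arbitrarily small coupling is constructed for which no shorter history suffices. In fact, every flat parametrization of this example with a finite prediction horizon has a delay of at least $d^*$. Thus, only for $2\times2$ systems does a change of state reach the form for every coupling. With at least two reflected components, a generic smooth coupling already rules out such a change of state.

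## I. Introduction

Recursive backstepping for ordinary differential equations (ODEs) starts from the strict-feedback form

$$\dot x_i=f_i(x_1,\dots,x_i)+x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}=u. \tag{1}$$

Much of its value lies in the fact that the functions $f_i$ may be nonlinear (e.g., [1]).

Gehring [2] recently defined a counterpart of (1) for linear heterodirectional hyperbolic partial differential equations (PDEs). Every exactly controllable system of the class considered there is brought into this form by a Volterra and a Fredholm transformation. The form also provides a flat output that parametrizes the state by predictions alone [2, Rem. 3]. Further equivalences and controller forms for linear hyperbolic systems are studied in [3], [4]. Given the origin of (1), it is natural to ask whether the result of [2] survives a nonlinear in-domain coupling.

Existing nonlinear designs leave this question open. In [5], [6], the transformation of the linearization is applied to a quasilinear system, and the remainder is estimated. The scalar plant that is exactly linearized in [7] has a strict-feedback structure from the outset. Semilinear systems are stabilized in [8], [9] by prediction along characteristics. They are also known to be flat if both delays and predictions are allowed, as one sees by exchanging the roles of space and time [10], [11].

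The closest negative results concern finite-dimensional discrete-time systems. For these, flatness with forward shifts alone is characterized in [12], and an example in [13] is flat only if backward shifts are admitted. For hyperbolic systems, no lower bound on the delay that covers all flat outputs appears to be known.

This paper gives such a bound and shows that it is attained. The *memory* of a transformation into strict-feedback form is the length of the state history that it uses. Linear systems need none, by [2]. For semilinear systems with the same assumptions on the velocities and the boundary matrix, the worst case over all Lipschitz couplings is exactly the number $d^*$ in (3) (Theorems 1 and 2). This number vanishes only for $2\times2$ systems. Moreover, if at least two components are reflected, one nonzero second derivative of the coupling excludes memory zero (Theorem 3). The negative results cover all time-invariant local transformations that, together with their inverses, are continuous at the origin in the supremum norm. No integral structure or differentiability is assumed.

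*Structure:* Section II specifies the system, the strict-feedback form and the transformations. The form is constructed in Section III, and the matching lower bound is proved in Section IV. Section V treats generic couplings.

*Notation:* The supremum norm is $\|\cdot\|$, and $\|\cdot\|_J$ is the supremum over $J$. The restriction of $x$ to a time interval $J$ is $x|_J$. The space $C_b^\ell(\mathbb R)$ consists of the functions with bounded continuous derivatives up to order $\ell$, and $C_b=C_b^0$. "A depends only on B" means that any two arguments with the same B give the same A. Unit vectors are $e_j$, $(s)_+=\max(s,0)$, and $C$ denotes constants that may change from line to line.

## II. Problem statement

### A. Semilinear hyperbolic system

Consider

$$\partial_t x^-=\Lambda^-(z)\partial_z x^-+f^-(z,x), \tag{2a}$$

$$\partial_t x^+=-\Lambda^+(z)\partial_z x^++f^+(z,x), \tag{2b}$$

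$$x^+(0,t)=Qx^-(0,t), \tag{2c}$$

$$x^-(1,t)=Rx^+(1,t)+u(t) \tag{2d}$$

on $z\in[0,1]$, with $x=\mathrm{col}(x^-,x^+)$ and $x^\pm(z,t)\in\mathbb R^{n_\pm}$. The diagonal matrices $\Lambda^\pm$ have $C^1$ entries $\lambda_1^\pm(z)>\dots>\lambda_{n_\pm}^\pm(z)>0$. The following is assumed throughout.

**Assumption 1.** It holds that $\operatorname{rk}Q=n_+\ge1$. The coupling $f=\mathrm{col}(f^-,f^+)$ is continuous, satisfies $f(z,0)=0$, and is Lipschitz in $x$ uniformly in $z$.

Let $\Delta n=n_--n_+\ge0$, and let $Q^{\rm R}$ be a right inverse of $Q$. With $\phi_i^\pm(z)=\int_0^z\mathrm d\zeta/\lambda_i^\pm(\zeta)$, the travel times are $\tau_i^\pm=\phi_i^\pm(1)$. The largest ones are $\tau^\pm=\tau_{n_\pm}^\pm$. Define

$$d^*=\tau^+-\tau_0,\qquad \tau_0=\begin{cases}\tau_1^+,&\Delta n=0,\\ 0,&\Delta n>0.\end{cases} \tag{3}$$

Then $d^*=0$ if and only if $n_+=n_-=1$.

A *solution* is a continuous function that satisfies (2c) and the integrated form of (2a), (2b) along characteristics. A *trajectory* is a bounded solution on $[0,1]\times\mathbb R$. Equation (2d) merely defines the corresponding input, so a feedback that redefines $u$ leaves the set of trajectories unchanged. The signal $y=x^-(0,\cdot)$ is called the *trace* of $x$.

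The next lemma collects classical facts (cf. [10], [11]).

**Lemma 1 (trace).**

(a) The map $x\mapsto y$ is a bi-Lipschitz bijection from the trajectories onto $C_b(\mathbb R)^{n_-}$. The state $x(\cdot,t)$ depends only on $y|_{[t-\tau^+,\,t+\tau^-]}$.

(b) The segment $y|_{[t-\tau_0,\,t]}$ depends only on $x(\cdot,t)$.

(c) Every solution $x$ on a compact time interval, possibly a single point, extends to a trajectory of norm at most $C\|x\|$.

PROOF. (a) Integration along characteristics gives

$$x_i^\pm(z,t)=x_i^\pm\big(0,t\mp\phi_i^\pm(z)\big)\pm\int_0^z\frac{f_i^\pm\big(\zeta,x(\zeta,t\mp\phi_i^\pm(z)\pm\phi_i^\pm(\zeta))\big)}{\lambda_i^\pm(\zeta)}\,\mathrm d\zeta, \tag{4}$$

where $x(0,\cdot)=\mathrm{col}(y,Qy)$. This is a Volterra equation in $z$. Its right-hand side is a contraction in the norm $\sup e^{-Cz}|x(z,t)|$ for large $C$, which yields existence, uniqueness and Lipschitz dependence on $y$. The same argument applies on each trapezoid $t_0+\phi^+_{n_+}(z)\le t\le t_1-\phi^-_{n_-}(z)$, because the characteristics in (4) do not leave it. This gives the stated dependence.

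(b) Only $\Delta n=0$ needs proof. Let two trajectories agree at $t=0$, and consider the triangle $\phi_1^+(z)-\tau_1^+\le s\le0$. Followed forward in time, a characteristic of $x^+$ stays in the triangle until $s=0$. A characteristic of $x^-$ stays in it until $s=0$ or until $z=0$, where $x^-=Q^{-1}x^+$. Hence the largest difference $m(s)$ on the section at time $s$ satisfies $m(s)\le C\int_s^0m$. Gronwall's inequality gives $m=0$.

(c) Solve the mixed problem forward for a time $\tau^-$, keeping $x^-(1,\cdot)$ constant. Solve it backward for a time $\tau^+$, keeping $x^+(1,\cdot)$ and $x^-(0,\cdot)-Q^{\rm R}x^+(0,\cdot)\in\ker Q$ constant. Both problems are well posed by the method of characteristics and preserve (2c). Continue the resulting trace by constants and apply (a), including the uniqueness on trapezoids. □

By (a) and (c), any two continuous states satisfying (2c) can be joined in any time larger than $\tau^++\tau^-$: it suffices to interpolate between their traces. Thus, every system considered below is exactly controllable.

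### B. Strict-feedback systems

A *strict-feedback system* has a state $w^\pm(z,t)\in\mathbb R^{m_\pm}$ and reads

$$\partial_tw^+=-M^+(z)\partial_zw^++g^+\big(z,w^+(\cdot,t),Sw^-(0,t)\big), \tag{5a}$$

$$w^+(0,t)=Pw^-(0,t)+g^0\big(w^+(\cdot,t)\big), \tag{5b}$$

$$\partial_tw^-=M^-(z)\partial_zw^-+g^-\big(z,w^-(\cdot,t),w^+(\cdot,t)\big), \tag{5c}$$

$$w^-(1,t)=\bar u(t). \tag{5d}$$

The matrices $M^\pm$ are diagonal, with $C^1$ entries in an interval $[\underline\mu,\bar\mu]\subset(0,\infty)$. The matrix $\mathrm{col}(P,S)$ is square and invertible. The functionals vanish for zero arguments, are measurable in $z$, and satisfy

$$\begin{aligned}|g^+(z,v,s)-g^+(z,v',s')|&\le C\big(\|v-v'\|_{[z,1]}+|s-s'|\big),\\ |g^0(v)-g^0(v')|&\le C\|v-v'\|_{L^2},\\ |g^-(z,v,p)-g^-(z,v',p')|&\le C\big(\|v-v'\|_{[0,z]}+\|p-p'\|\big).\end{aligned} \tag{6}$$

The intervals in (6) express the strict-feedback structure: within each block, only downstream values enter. Trajectories are defined as for (2).

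The form in [2, Def. 1], with bounded coefficients, is a linear instance of (5). The class (5) is a wider block version. It requires no triangular pattern among the components of a block, and it allows arbitrary dimensions and repeated velocities. This freedom is used in Theorem 1 and strengthens Theorems 2 and 3.

### C. Memory and delay

A *local equivalence* between two sets of trajectories or signals is a pair of maps $\Phi,\Psi$ in opposite directions. Each is defined on a ball around zero, commutes with time shifts, maps zero to zero, and is continuous at zero. Near zero, the maps are inverse to each other.

**Definition 1 (memory).** The system (2) has a *strict-feedback form with memory* $d\ge0$ if there is a local equivalence $x\leftrightarrow w$ with a system (5) such that $w(\cdot,t)$ depends only on $x|_{[t-d,t]}$, and $x(\cdot,t)$ depends only on $w(\cdot,t)$.

A change of state combined with feedback, as in [2], has memory zero.

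**Definition 2 (delay).** A *flat output with delay* $d\ge0$ is a local equivalence $x\leftrightarrow\eta$ with a finite product of spaces $C_b^\ell(\mathbb R)$ such that $\eta(t)$ depends only on $x|_{[t,\infty)}$, and $x(\cdot,t)$ depends only on $\eta|_{[t-d,\,t+T]}$ for some finite $T\ge0$.

The first condition allows $\eta$ to involve future inputs, but it prevents a delay from being hidden in the definition of $\eta$. The following is the nonlinear version of [2, Rem. 3].

**Lemma 2 (flat output).** The map $w\mapsto\eta=\mathrm{col}(w^+(1,\cdot),Sw^-(0,\cdot))$ is a bi-Lipschitz bijection from the trajectories of (5) onto $C_b(\mathbb R)^{m_-}$, and $w(\cdot,t)$ depends only on $\eta|_{[t,\,t+2/\underline\mu]}$. Consequently, a strict-feedback form of (2) with memory $d$ yields a flat output with delay $d$.

PROOF. Given $\eta$, integrate (5a) along characteristics from $z=1$. By (6), this is a Volterra equation in $1-z$, which is solved like (4). Induction over the Picard iterates shows that $w^+(z,t)$ depends only on $\eta|_{[t,\,t+(1-z)/\underline\mu]}$.

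Next, (5b) gives $Pw^-(0,t)$, while $Sw^-(0,t)$ is part of $\eta(t)$. This determines $w^-(0,t)$. Finally, (5c) is a Volterra equation in $z$. Its solution at $(z,t)$ depends only on $w^-(0,\cdot)$ and $w^+$ during $[t,\,t+z/\underline\mu]$.

For the last claim, take $t\mapsto\eta(t+d)$ as the flat output. □

## III. Transformation into strict-feedback form

The form is obtained by replacing $x^+$ with the stored past of the trace:

$$w^+(z,t)=y\big(t-\phi^+_{n_+}(z)\big)\in\mathbb R^{n_-},\qquad w^-(z,t)=x^-(z,t). \tag{7}$$

The reconstruction of $x^+$ from these data uses characteristics in the manner of [8], [9], [11].

**Theorem 1 (sufficient memory).** Under Assumption 1, the system (2) has a strict-feedback form with memory $d^*$. The equivalence is given by (7) and is global and bi-Lipschitz.

PROOF. Take $v,p\in C([0,1])^{n_-}$ with $v(0)=p(0)$. On the triangle

$$\Omega=\{(z,s):\ \phi^+_{n_+}(z)-\tau^+\le s\le0\},$$

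consider (2a)–(2c) for a function $X$ with the data

$$X^-(z,0)=v(z),\qquad X^-\big(0,-\phi^+_{n_+}(z)\big)=p(z),\qquad z\in[0,1].$$

Follow the characteristics toward decreasing $z$. Those of $X^+$ stay in $\Omega$ until $z=0$. Those of $X^-$ stay in $\Omega$ until $z=0$ or $s=0$. The problem is therefore a Volterra equation in $z$, with a unique continuous solution. By Gronwall's inequality, $\Xi(z,v,p)=X^+(z,0)$ satisfies

$$|\Xi(z,v,p)-\Xi(z,v',p')|\le C\big(\|v-v'\|_{[0,z]}+\|p-p'\|\big).$$

If $v(0)\ne p(0)$, define $\Xi$ by using $v-v(0)+p(0)$ in place of $v$. This preserves the estimate.

By uniqueness on $\Omega$, every trajectory of (2) satisfies

$$x^+(z,t)=\Xi\big(z,w^-(\cdot,t),w^+(\cdot,t)\big).$$

Thus, $x(\cdot,t)$ depends only on $w(\cdot,t)$. Moreover, $w$ solves (5) with $M^+=\lambda^+_{n_+}I$, $M^-=\Lambda^-$, $P=I$, no matrix $S$, $g^+=g^0=0$, and

$$g^-(z,v,p)=f^-\big(z,\mathrm{col}(v(z),\Xi(z,v,p))\big).$$

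The flat output of this system is $\eta(t)=y(t-\tau^+)$. By Lemmas 1(a) and 2, the map $x\mapsto w$ is a bi-Lipschitz bijection.

Finally, $w^+(\cdot,t)$ records $y|_{[t-\tau^+,t]}$. By Lemma 1(b), this segment depends only on $x|_{[t-d^*,t]}$. □

## IV. Lower bound on the memory

The transformation (7) simply stores the missing part of the trace. For linear systems this is wasteful, since [2] needs no storage. This section shows that, for a suitable nonlinear coupling, no transformation can shorten the stored interval.

### A. A necessary condition for flat outputs

The condition below is stated in terms of trajectories alone. Its proof examines the furthest prediction on which the trace depends. The same idea, applied to the highest derivative or shift, underlies the ruled-manifold criterion [14] and its discrete-time counterpart (see [12, Thm. 6]).

**Lemma 3 (exchange of pasts).** Let (2) have a flat output with delay $d$, and let $\varepsilon>0$. Then there are $\rho>0$ and trajectories $x,x'$ whose traces satisfy

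$$y=y'\ \text{on }(-\infty,0],\qquad y(\varepsilon)\ne y'(\varepsilon),$$

and for which the following holds. If $t_1\in\mathbb R$ and $\tilde x$ is a trajectory with $\|\tilde x-x\|<\rho$ and $\tilde x=x$ for $t\ge t_1$, then there is a trajectory $\tilde x'$ with

$$\tilde y'=\tilde y\ \text{on }(-\infty,0],\qquad \tilde x'=x'\ \text{for }t\ge t_1+d.$$

PROOF. Write $\eta=\Phi(x)$ and $x=\Psi(\eta)$. Consider only radii $r$ so small that $\Phi(\Psi(\eta))=\eta$ for $\|\eta\|<r$. Call $h\in\mathbb R$ an *$r$-horizon* if any two signals of norm less than $r$ that agree on $(-\infty,h]$ produce the same value $y(0)$. By time invariance, they then produce the same trace on $(-\infty,0]$.

The number $T$ in Definition 2 is an $r$-horizon, whereas no $h<-d$ is. To see the latter, take a smooth function $\chi$ that is zero on $(-\infty,h]$ and one on $[-d,\infty)$. For small $\eta$, the signals $\eta$ and $\chi\eta$ give the same $y(0)$. If $h$ were an $r$-horizon, this value would be zero. All small trajectories would then have $y(0)=0$, contrary to Lemma 1(a).

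Hence the infimum $h^*$ of all $r$-horizons, over all admitted $r$, is finite. Choose $r$ and an $r$-horizon $h<h^*+\varepsilon$. Then $h-\varepsilon$ is not a horizon for any radius. After a time shift, this gives arbitrarily small signals $\eta,\eta'$ that agree on $(-\infty,h]$ and produce $y(\varepsilon)\ne y'(\varepsilon)$.

Choose $\rho$ such that $\|\tilde x\|<2\rho$ implies $\|\Phi(\tilde x)\|<r/3$ and $\Psi(\Phi(\tilde x))=\tilde x$. Take $\eta,\eta'$ as above, of norm less than $r/3$ and with $\|\Psi(\eta)\|<\rho$. Set $x=\Psi(\eta)$ and $x'=\Psi(\eta')$. Since $h$ is an $r$-horizon, $y=y'$ on $(-\infty,0]$.

Given $\tilde x$, the signal $\tilde\eta=\Phi(\tilde x)$ agrees with $\eta$ on $[t_1,\infty)$. Therefore

$$\tilde\eta'=\tilde\eta+\eta'-\eta$$

has norm less than $r$, equals $\tilde\eta$ on $(-\infty,h]$, and equals $\eta'$ on $[t_1,\infty)$. The trajectory $\tilde x'=\Psi(\tilde\eta')$ has both required properties. □

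### B. A coupling that needs the full memory

Choose a nonzero $\nu\in\mathbb R^{n_-}$ with

$$Q\nu=0\ \text{ if }\Delta n>0,\qquad Q\nu=e_1\ \text{ if }\Delta n=0.$$

A wave arriving at $z=0$ in the direction $\nu$ leaves the domain after the time $\tau_0$.

Next, choose $\omega\in\mathbb R^{n_-}$ such that all its entries and the last entry of $b=Q\omega$ are nonzero. This excludes only finitely many hyperplanes. The matrix $W=Q^{\rm R}+(\omega-Q^{\rm R}b)b^T/(b^Tb)$ satisfies $QW=I$ and $Wb=\omega$.

For a positive odd integer $N$, put $\sigma(\xi)=(\tanh\xi)^N$. This function is bounded, Lipschitz and strictly increasing. With $c_{kl}=(2k+l)\tau^+$, define

$$\gamma_k(\theta,\xi)=\nu_k\sigma(\xi)+\sum_{l=1}^2\frac{\theta}{\theta+c_{kl}}\,\sigma(\xi)^l,\qquad k=1,\dots,n_-,$$

for $\theta\ge0$. The coupling is

$$f^-=0,\qquad f_j^+(z,x)=b_j\sum_{k=1}^{n_-}\Big(1+\frac{\lambda_j^+(z)}{\lambda_k^-(z)}\Big)\gamma_k\big(\phi_j^+(z)+\phi_k^-(z),\,x_k^-\big). \tag{8}$$

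It satisfies Assumption 1, is analytic in $x$, and is of order $O(|x|^N)$. Scaling $\omega$ makes its Lipschitz constant arbitrarily small.

For this coupling, $x_k^-(z,t)=y_k(t+\phi_k^-(z))$. The substitution $\theta=\phi_j^+(\zeta)+\phi_k^-(\zeta)$ in (4) gives

$$\begin{aligned}x_j^+(1,t+\tau_j^+)&=(Qy)_j(t)+\Gamma_j[y](t),\\ \Gamma_j[y](t)&=b_j\sum_k\int_0^{\tau_j^++\tau_k^-}\gamma_k\big(\theta,y_k(t+\theta)\big)\,\mathrm d\theta.\end{aligned} \tag{9}$$

**Theorem 2 (necessary memory).** Let $\Lambda^\pm$ and $Q$ be as in Section II, and let $f$ be given by (8). Then every flat output of (2) has delay at least $d^*$, and every strict-feedback form has memory at least $d^*$.

PROOF. By Lemma 2, it suffices to treat flat outputs. Suppose one has delay $d<d^*$. Fix $0<\varepsilon<d^*-d$, take $x,x',\rho$ from Lemma 3, and set $t_1=\varepsilon+\tau_0$.

*Step 1: A change of the past that the state forgets.* Let $\kappa>0$. Set $\delta=0$ on $[\varepsilon,\infty)$, and determine $\delta$ on $[\varepsilon-\tau^+,\varepsilon]$ from

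$$\delta(t)=\kappa(\varepsilon-t)\nu-W\big(\Gamma[y+\delta](t)-\Gamma[y](t)\big). \tag{10}$$

The last term is an integral over part of $[t,\varepsilon]$, with an integrand that is Lipschitz in $\delta$. Thus, (10) is a Volterra equation in backward time. It has a continuous solution with $\delta(\varepsilon)=0$ and $|\delta|\le C\kappa$.

Continue $\delta$ to the left by a constant, and let $\tilde x$ be the trajectory with trace $\tilde y=y+\delta$. Fix $\kappa$ so small that $\|\tilde x-x\|<\rho$.

For $t\ge\varepsilon$, one has $\tilde x^-=x^-$. Moreover, (9) and (10) give

$$\tilde x_j^+(1,t)-x_j^+(1,t)=\kappa\,(\varepsilon+\tau_j^+-t)_+\,(Q\nu)_j,\qquad t\ge\varepsilon.$$

By the choice of $\nu$, this vanishes for $t\ge t_1$. As $f^+$ does not involve $x^+$, the difference $\tilde x^+-x^+$ is constant along characteristics for $t\ge\varepsilon$. Following them forward to $z=1$ shows that $\tilde x=x$ for $t\ge t_1$. Lemma 3 now supplies a fourth trajectory $\tilde x'$.

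*Step 2: Mixed differences vanish.* For an expression $F$ in the trace, write

$$DF=F[\tilde y']-F[\tilde y]-F[y']+F[y],$$

and let $v_{kl}=D\big(\sigma(y_k)^l\big)$ for $l=1,2$.

On $(-\infty,0]$, one has $\tilde y'=\tilde y$ and $y'=y$. On $[\varepsilon+d,\infty)$, one has $\tilde y=y$ and also $\tilde y'=y'$. The last equality follows from Lemma 1(b), because $\tilde x'=x'$ for $t\ge\varepsilon+d+\tau_0$. Hence the continuous functions $v_{kl}$ are supported in $[0,\varepsilon+d]$.

Let $t$ lie in the nonempty interval $(\varepsilon+d-d^*,\,0)$. Then $t+\tau^+>t_1+d$, so the mixed difference of $x^+_{n_+}(1,t+\tau^+)$ is zero. Also, $Dy(t)=0$, and $[t,\,t+\tau^++\tau_k^-]$ contains $[0,\varepsilon+d]$. Since $b_{n_+}\neq0$, equation (9) with $j=n_+$ gives

$$0=\sum_k\int_0^{\varepsilon+d}\Big(\nu_kv_{k1}(s)+\sum_{l=1}^2\frac{s-t}{s-t+c_{kl}}\,v_{kl}(s)\Big)\mathrm ds=c_0-\int_0^\infty\frac{V(s)}{s-t}\,\mathrm ds.$$

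Here $c_0$ is independent of $t$, and

$$V(s)=\sum_{k,l}c_{kl}\,v_{kl}(s-c_{kl})$$

is continuous with compact support in $(0,\infty)$.

The last integral is analytic for $t<0$, so the identity holds for all $t<0$. Expansion in powers of $1/t$ shows that all moments of $V$ vanish. By the Weierstrass approximation theorem, $V=0$.

The $c_{kl}$ are distinct multiples of $\tau^+$, and $\varepsilon+d<\tau^+$. Thus, the terms of $V$ have disjoint supports, and every $v_{kl}$ is zero. Using $v_{k1}=0$ to eliminate $\sigma(\tilde y_k')$ from $v_{k2}=0$ yields

$$\big(\sigma(\tilde y_k)-\sigma(y_k)\big)\big(\sigma(y_k')-\sigma(y_k)\big)=0\quad\text{on }\mathbb R,\qquad k=1,\dots,n_-. \tag{11}$$

*Step 3: Contradiction.* Choose $k$ with $y_k'(\varepsilon)\ne y_k(\varepsilon)$. By (11) and the injectivity of $\sigma$, one has $\delta_k=0$ on $J=[\varepsilon-h,\varepsilon]$ for all small $h>0$. Take $h\le\tau_1^+$. For $t\in J$, all integration ranges in (9) cover the times $[t,\varepsilon]$. Since $Wb=\omega$, equation (10) becomes

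$$\delta(t)=\kappa(\varepsilon-t)\nu-\omega\,G(t),$$

$$G(t)=\sum_i\int_t^\varepsilon\big(\gamma_i(s-t,\tilde y_i(s))-\gamma_i(s-t,y_i(s))\big)\,\mathrm ds.$$

Its $k$-th component reads $\kappa(\varepsilon-t)\nu_k=\omega_kG(t)$. Because $|G(t)|\le C\int_t^\varepsilon|\delta|=o(\varepsilon-t)$, it follows that $\nu_k=0$. As $\omega_k\neq0$, this gives $G=0$ and $\delta(t)=\kappa(\varepsilon-t)\nu$ on $J$.

Consequently, $\Delta_i=\sigma(\tilde y_i)-\sigma(y_i)$ has the sign of $\nu_i$ in the interior of $J$, and it is zero if $\nu_i=0$. The $i$-th integrand in $G$ equals $\Delta_i(s)(\nu_i+O(h))$. For small $h$, it is positive if $\nu_i\ne0$ and zero otherwise. Since $\nu\ne0$, one obtains $G>0$ in the interior of $J$, a contradiction. □

Theorems 1 and 2 together locate the limit of the result in [2].

**Corollary 1 (exact threshold).** Fix $\Lambda^\pm$ and $Q$ as in Section II, and let $d\ge0$. The following are equivalent:

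1. Every coupling satisfying Assumption 1 admits a strict-feedback form with memory $d$.
2. Every such coupling admits a flat output with delay $d$.
3. $d\ge d^*$.

In particular, memory zero suffices for every coupling if and only if $n_+=n_-=1$.

**Remark 1.** For $N\ge3$, the linearization of the example consists of pure transport equations and is in strict-feedback form after the feedback $u=\bar u-Rx^+(1,\cdot)$. If $d^*>0$, the necessary memory therefore jumps from zero to $d^*$ under a perturbation that is arbitrarily small and of arbitrarily high order.

## V. Obstruction for generic couplings

The coupling (8) is designed to need the full memory. If $n_+\ge2$, much simpler terms already exclude memory zero. The argument rests on the following property of (5), which plays the role of involutivity for ODEs. Let $K=\bar\mu/\underline\mu$.

**Lemma 4 (restart from rest).** Let $0<\varepsilon<1/\bar\mu$. Let $w,w'$ be trajectories of (5) with $w(\cdot,-\varepsilon)=w'(\cdot,-\varepsilon)$ and $w(\cdot,0)=0$. Then there is a trajectory $\hat w$ with

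$$\hat w(\cdot,-K\varepsilon)=0,\qquad \hat w(\cdot,0)=w'(\cdot,0),\qquad \|\hat w\|\le C\|w'\|,$$

where $C$ depends only on the system.

PROOF. Let $\delta=w'-w$. For $t\in[-\varepsilon,0]$, set $Z(t)=1-\bar\mu(t+\varepsilon)>0$ and

$$m(t)=\|\delta^+(\cdot,t)\|+\|\delta^-(\cdot,t)\|_{[0,Z(t)]},\qquad E(t)=\Big(\int_{-\varepsilon}^tm^2\Big)^{1/2}.$$

Backward characteristics of $w^-$ remain in the region $z\le Z(t)$. Hence (6) gives $\|\delta^-(\cdot,t)\|_{[0,Z(t)]}\le CE(t)$.

Along a backward characteristic of $w^+$, the corresponding component of $\delta^+$ changes by at most $CE(t)$. The characteristic ends either at $t=-\varepsilon$, where $\delta=0$, or at $z=0$. Integration over $z$ therefore gives $\|\delta^+(\cdot,t)\|_{L^2}\le CE(t)$. By (5b), $|\delta^+(0,t)|\le CE(t)$, and then also $\|\delta^+(\cdot,t)\|\le CE(t)$. Thus $m\le CE$, and Gronwall's inequality for $m^2$ gives $m=0$.

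With $Z_0=1-\bar\mu\varepsilon$, it follows that $w'^+(\cdot,0)=0$ and that $w'^-(\cdot,0)=0$ on $[0,Z_0]$. In particular, the flat output of $w'$ satisfies $\eta'(0)=0$. Let $\hat w$ be the trajectory whose flat output is zero for $t\le0$ and equals $\eta'$ for $t\ge0$. By Lemma 2, $\hat w=w'$ for $t\ge0$, and $\|\hat w\|\le C\|w'\|$.

Now take $w'^+$ and the part of $w'^-$ on $[0,Z_0]$ for $t\ge0$, and continue both by zero to $t<0$. The result is continuous. It solves (5a), (5b), and (5c) for $z\le Z_0$, with the same flat output as $\hat w$. Uniqueness for the Volterra equations in Lemma 2 shows that, for $t\le0$, one has $\hat w^+=0$ and $\hat w^-=0$ on $[0,Z_0]$.

Restarting the Volterra equation for $\hat w^-$ at $Z_0$ gives $\hat w^-(z,t)=0$ for $z\ge Z_0$ and $t\le-(z-Z_0)/\underline\mu$. This includes $t=-K\varepsilon$. □

The property is violated when an entering wave meets a wave that is about to leave the domain. Their interaction is isolated by a mixed difference, a device also used in inverse problems for nonlinear waves [15].

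**Theorem 3 (quadratic obstruction).** Let Assumption 1 hold, and let $\partial_x^2f$ exist and be continuous in $(z,x)$. Suppose that

$$\beta=\frac{\partial^2f_i^+}{\partial x_j^+\,\partial x_k^-}(1,0)\ne0\qquad\text{for some }j<i\text{ and some }k. \tag{12}$$

Then (2) has no strict-feedback form with memory zero.

PROOF. Suppose that such a form exists. For small $\varepsilon>0$, define three solutions on $[-\varepsilon,0]$:

- The leaving wave $a$ solves the backward problem with $a(\cdot,0)=0$, $a^+(1,t)=-t\,e_j$ and $a^-(0,t)=Q^{\rm R}a^+(0,t)$.
- The entering wave $p$ solves the forward problem with $p(\cdot,-\varepsilon)=0$ and $p^-(1,t)=(t+\varepsilon)e_k$. It is continued by zero for $t<-\varepsilon$.
- The combined wave $x$ solves the forward problem with $x(\cdot,-\varepsilon)=a(\cdot,-\varepsilon)$ and $x^-(1,t)=a^-(1,t)+p^-(1,t)$.

All three are $O(\varepsilon)$ and vanish outside an $O(\varepsilon)$-neighborhood of $z=1$. Up to errors $O(\varepsilon^2)$, the only nonzero components of $a$ and $p$ are

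$$a_j^+(z,t)=\big(\phi_j^+(z)-\tau_j^+-t\big)_+,\qquad p_k^-(z,t)=\big(\phi_k^-(z)-\tau_k^-+t+\varepsilon\big)_+.$$

The difference $q=x-a-p$ has zero initial and inflow data. Its source term is

$$f(z,x)-f(z,a)-f(z,p)=\partial_x^2f(1,0)[a,p]+O(|q|)+o(\varepsilon^2).$$

Hence $\|q\|=O(\varepsilon^3)$.

Put $\alpha_1=1-\lambda_i^+(1)/\lambda_j^+(1)$ and $\alpha_2=1+\lambda_i^+(1)/\lambda_k^-(1)$. Since $j<i$, one has $\alpha_1>0$. On the characteristic of $x_i^+$ that ends at $(z,t)=(1,0)$,

$$a_j^+=\alpha_1|t|+O(\varepsilon^2),\qquad p_k^-=(\varepsilon-\alpha_2|t|)_++O(\varepsilon^2).$$

Integration over $t\in[-\varepsilon,0]$ gives

$$q_i^+(1,0)=\frac{\beta\,\alpha_1}{6\alpha_2^2}\,\varepsilon^3+o(\varepsilon^3). \tag{13}$$

By Lemma 1(c), $a$ and $x$ extend to trajectories of norm $O(\varepsilon)$. Since the equivalence has memory zero, their images satisfy the hypotheses of Lemma 4. Mapping $\hat w$ back gives a trajectory $\hat x$ of (2) with

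$$\hat x(\cdot,-K\varepsilon)=0,\qquad \hat x(\cdot,0)=x(\cdot,0).$$

Consider $\hat x-p$ during $[-K\varepsilon,0]$, and let $B$ be its supremum norm there. This difference vanishes at $t=-K\varepsilon$ and, by the finite propagation speed, near $z=0$. At $t=0$, it equals $q(\cdot,0)$. Follow the characteristics of the plus components backward in time and those of the minus components forward. This gives

$$|\hat x^+-p^+|\le C\varepsilon B,\qquad |\hat x^--p^-|\le C\|q\|+C\varepsilon B.$$

For small $\varepsilon$, it follows that $B=O(\varepsilon^3)$ and then that $q^+(\cdot,0)=O(\varepsilon^4)$. This contradicts (13). □

**Remark 2.** For $n_+\ge2$, the couplings that violate (12) lie in a closed hyperplane, with respect to locally uniform convergence of $f$, $\partial_xf$ and $\partial_x^2f$. Memory zero is thus impossible on an open and dense set of such couplings, whatever their linear part. A simple example is $f_2^+=\sin x_1^+\,\sin x_1^-$, with all other components zero.

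## VI. Concluding remarks

Beyond the $2\times2$ case, exact controllability and flatness of a semilinear hyperbolic system do not imply that a change of state leads to a strict-feedback form. Part of the trace leaves the domain after the time $\tau_0$, while its nonlinear effect on the slowest reflected component remains until the time $\tau^+$. In the worst case, a transformation has to bridge this entire gap, and doing so always yields the block form (5). These are structural limits and do not affect stabilizability by other designs such as [9].

Two questions are not settled here. One is whether a generic coupling needs the full memory $d^*$. The other is whether memory zero fails generically when $n_+=1<n_-$, a case in which Theorem 2 provides examples but Theorem 3 does not apply.

## References

[1] M. Krstic, I. Kanellakopoulos, and P. Kokotović. *Nonlinear and Adaptive Control Design*. Wiley, 1995.

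[2] N. Gehring. On the strict-feedback form of hyperbolic distributed-parameter systems. arXiv:2603.12779, 2026.

[3] L. Hu and G. Olive. Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix. arXiv:2109.08386, 2021.

[4] S. Ecklebe and F. Woittennek. On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions. arXiv:2511.13546, 2025.

[5] J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin. Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping. *SIAM J. Control Optim.*, 51(3):2005–2035, 2013.

[6] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic. Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems. *SIAM J. Control Optim.*, 57(2), 2019.

[7] M. Krstic. Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400, 2026.

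[8] T. Strecker and O. M. Aamo. Output feedback boundary control of $2\times2$ semilinear hyperbolic systems. *Automatica*, 83, 2017.

[9] T. Strecker, O. M. Aamo, and M. Cantoni. Output feedback boundary control of heterodirectional semilinear hyperbolic systems. *Automatica*, 117, 2020.

[10] M. Cirinà. Boundary controllability of nonlinear hyperbolic systems. *SIAM J. Control*, 7:198–212, 1969.

[11] T. Knüppel, F. Woittennek, and J. Rudolph. Flachheitsbasierte Trajektorienplanung für semilineare hyperbolische Systeme mit Randeingriff. *at – Automatisierungstechnik*, 58(3), 2010.

[12] B. Kolar, J. Diwold, and M. Schöberl. Necessary and sufficient conditions for difference flatness. arXiv:1909.02868, 2019.

[13] J. Diwold, B. Kolar, and M. Schöberl. A trajectory-based approach to discrete-time flatness. arXiv:2012.08170, 2020.

[14] P. Rouchon. Necessary condition and genericity of dynamic feedback linearization. *J. Math. Systems Estim. Control*, 4(2), 1994.

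[15] Y. Kurylev, M. Lassas, and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.*, 212, 2018.
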